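# A Short Proof of Exact Recovery for Exemplar-Based DP and HDP Clustering under Separation Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Exemplar-based clustering for the Hierarchical Dirichlet Process (HDP) is an integer program with two nonnegative penalties, one on global clusters and one on local clusters. An integer optimum is known to solve the linear relaxation whenever its clusters and the two penalties satisfy four separation conditions. The existing proof builds a solution of the KKT system entry by entry. We prove the same theorem, under the same conditions, by summing one elementary inequality over the datasets and the candidate exemplars. The Dirichlet Process (DP) guarantee is a special case. If the between-cluster conditions are strict and every cluster has a unique medoid, the optimum is also unique.

## 1 Introduction

Small-variance asymptotics turn DP and HDP mixture inference into penalized clustering [3, 4]. The write-up [1] shows that the exemplar versions of these problems have exact linear relaxations when the clusters are well separated. A conference version is due to Yen, Lin, Zhong, Ravikumar and Dhillon [2]. The main result of [1] is its Theorem 2, on the HDP.

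The proof in [1] constructs a vector $\beta$ and three $N\times N$ matrices $\alpha,\gamma,\delta$ of KKT multipliers. It distinguishes four kinds of entries, divides the fourth into three parts, and obtains some entries of $\delta$ by an existence argument.

Our proof, in Section 3.3, keeps only the vector $\beta$ and compares objective values directly. We bound the total contribution of a dataset to a column of the assignment matrix, so the penalties never have to be distributed over the entries of that column. This removes the KKT system, the three matrices and the existence argument. The same bound holds whether or not the column belongs to an exemplar, which removes the four kinds of entries. No outside result is used.

The argument is a form of weak duality, and its ingredients have precedents. The vector $\beta$ is Eq. (19) of [1]. The sign pattern of $\beta_i-d_{ij}$ and the appeal to the medoid property also occur there, in Section 3.3.4. Equal division of a penalty within a cluster was used earlier by Nellore and Ward [5], who prove a $k$-medoids analogue of Theorem 1 below. An earlier recovery guarantee is in [6]. For problems with one level of clusters, eliminating the entrywise multipliers is standard [5, 7, 8]. The HDP program is an instance of facility location with service installation costs [9], and the reading of dual variables as cost shares is classical [10].

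We know of no proof of the HDP theorem outside [1, 2]. Our comparisons refer to [1], since we have not seen the proof text of [2].

## 2 Formulation

The points $1,\dots,N$ are partitioned into nonempty datasets $\mathcal N_1,\dots,\mathcal N_D$. Assigning point $i$ to exemplar $j$ costs $d_{ij}$, an arbitrary real number. A matrix $W=(w_{ij})\in\mathbb R^{N\times N}$ is *feasible* if its entries are nonnegative and each row sums to $1$. For penalties $\lambda,\theta\ge0$, its cost is

$$F(W)=\sum_{i,j}d_{ij}w_{ij}+\theta\sum_{d,j}\zeta_{dj}+\lambda\sum_j\xi_j,\qquad \zeta_{dj}=\max_{i\in\mathcal N_d}w_{ij},\quad \xi_j=\max_i w_{ij}. \tag{1}$$

The *integer program* minimizes $F$ over feasible $0/1$ matrices, which we call *assignments*. The *linear program* minimizes $F$ over all feasible matrices. The DP is the case $D=1$, $\theta=0$.

To write the relaxation in linear form, treat $\zeta$ and $\xi$ as variables, with $w_{ij}\le\zeta_{dj}$ for $i\in\mathcal N_d$ and $w_{ij}\le\xi_j$. This is equivalent, because lowering these variables to the maxima in Eq. (1) never increases the cost. The write-up specifies this program through its KKT system, Eqs. (8)–(16) of [1], which also forces $\lambda,\theta\ge0$.

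## 3 Recovery Guarantees

### 3.1 Notation

We use the symbols of [1]. Point $i$ belongs to dataset $d(i)$, and $N_d=|\mathcal N_d|$. Fix an assignment $W^*$. It sends point $i$ to an exemplar $M(i)$, and $\mathcal M$ is the set of exemplars it uses. For $k\in\mathcal M$ and any dataset $d$, put

$$\mathcal S_k=\{i:M(i)=k\},\qquad \mathcal S_{k,d}=\mathcal S_k\cap\mathcal N_d,\qquad \mathcal D_k=\{d:\mathcal S_{k,d}\neq\emptyset\},$$

with sizes $N_k=|\mathcal S_k|$ and $N_{k,d}=|\mathcal S_{k,d}|$. Then

$$F(W^*)=\sum_i d_{i,M(i)}+\theta\sum_{k\in\mathcal M}|\mathcal D_k|+\lambda|\mathcal M|.$$

We say that $W^*$ has the *medoid property* if

$$\sum_{i\in\mathcal S_k}d_{ik}\le\sum_{i\in\mathcal S_k}d_{ij},\qquad\forall k\in\mathcal M,\ \forall j\in\mathcal S_k. \tag{M}$$

Every optimum of the integer program has this property. Indeed, sending all of $\mathcal S_k$ to $j$ either renames that cluster or merges it with another. Neither penalty increases, so a violation of (M) would give a cheaper assignment.

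### 3.2 Main Theorem

**Theorem 1** *In the DP case, let $W^*$ be an optimum of the integer program with penalty $\lambda\ge0$. If*

$$\max_{k\in\mathcal M}\ \max_{i,j\in\mathcal S_k}N_k(d_{ij}-d_{ik})\ \le\ \lambda\ \le\ \min_{k\in\mathcal M}\ \min_{i\in\mathcal S_k,\ j\notin\mathcal S_k}N_k(d_{ij}-d_{ik}), \tag{2}$$

*where an empty minimum is $+\infty$, then $W^*$ solves the linear program.*

The statement in [1] displays only the two outer terms of Eq. (2). That $\lambda$ lies between them is implicit in its derivation from Theorem 2. The next example shows that this requirement cannot be dropped.

**Example of DP**

Take two 4-cycles, each with its graph metric, and put points of different cycles at distance $10$. Let $\lambda=3$. A cycle with no exemplar costs at least $40$, and a cycle with $1,2,3,4$ exemplars costs at best $7,8,10,12$. So the integer optimum has the two cycles as its clusters and costs $14$. The outer terms of Eq. (2) are $8$ and $32$, in the required order. However, if each point puts weight $1/3$ on itself and on each of its two neighbors, the cost is $16/3+8<14$.

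**Theorem 2** *In the HDP case with penalties $\lambda,\theta\ge0$, let $W^*$ be an optimum of the integer program, or more generally any assignment satisfying* (M). *Suppose that for every $k\in\mathcal M$,*

$$d_{ij}-d_{ik}\le\frac{\lambda}{N_k}+\frac{\theta}{N_{k,d(i)}},\qquad\forall i,j\in\mathcal S_k, \tag{3}$$

$$\frac{N_k}{N_{k,d}}\sum_{i\in\mathcal S_{k,d}}(d_{ij}-d_{ik})\le\lambda,\qquad\forall d\in\mathcal D_k,\ \forall j\in\mathcal S_k, \tag{4}$$

*and that for all distinct $k,l\in\mathcal M$ and all $i\in\mathcal S_k$, $j\in\mathcal S_l$,*

$$d_{ij}-d_{ik}\ge\frac{\lambda}{N_k}+\frac{\theta}{N_{k,d(i)}}\qquad\text{if }\mathcal D_k\cap\mathcal D_l\ne\emptyset, \tag{5}$$

$$d_{ij}-d_{ik}\ge\frac{\lambda}{N_k}+\frac{\theta}{N_{k,d(i)}}-\frac{\theta}{N_{d(i)}}\qquad\text{if }\mathcal D_k\cap\mathcal D_l=\emptyset. \tag{6}$$

*Then $W^*$ solves the linear program.*

Eqs. (3)–(6) are the conditions of [1], with the same numbers.

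**Remark.** Theorem 1 is the case $D=1$, $\theta=0$. The two halves of Eq. (2) are Eqs. (3) and (5), summing Eq. (3) over $i\in\mathcal S_k$ gives Eq. (4), and Eq. (6) is vacuous.

Uniqueness can also be obtained without the KKT system, by perturbing the costs as in [11].

**Corollary 1** *Under the hypotheses of Theorem 2, suppose that Eqs.* (5) *and* (6) *are strict and that* (M) *is strict for $j\ne k$. Then $W^*$ is the only optimum of either program.*

*Proof.* Subtract $\varepsilon>0$ from every $d_{ij}$ with $j\neq M(i)$. This preserves Eqs. (3) and (4). For small $\varepsilon$ it also preserves Eqs. (5), (6) and (M). Theorem 2, applied to the new costs, gives

$$F(W)-\varepsilon\sum_i\sum_{j\ne M(i)}w_{ij}\ \ge\ F(W^*)$$

for every feasible $W$. The double sum is positive unless $W=W^*$. □

### 3.3 Proof of Theorem 2

Divide each penalty paid by $W^*$ equally among the points that incur it. The total share of a point $i\in\mathcal S_k$ is

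$$\beta_i=d_{ik}+\frac{\lambda}{N_k}+\frac{\theta}{N_{k,d(i)}},$$

and $\sum_i\beta_i=F(W^*)$. Let $W$ be any feasible matrix, with maxima $\zeta_{dj}$ and $\xi_j$ as in Eq. (1). Its rows sum to $1$, so

$$F(W)-F(W^*)=\sum_j\Big[\theta\sum_d\zeta_{dj}+\lambda\xi_j-\sum_i(\beta_i-d_{ij})w_{ij}\Big]. \tag{7}$$

We show that each bracket is nonnegative. Fix $j$, let $\mathcal S_l$ be the cluster containing it, and for each dataset $d$ put

$$r_d=\sum_{i\in\mathcal S_{l,d}}\Big(\frac{\lambda}{N_l}+d_{il}-d_{ij}\Big),$$

an empty sum being $0$. Eq. (4) gives $r_d\ge0$, and (M) gives $\sum_d r_d\le\lambda$. We claim that

$$\sum_{i\in\mathcal N_d}(\beta_i-d_{ij})w_{ij}\ \le\ (\theta+r_d)\,\zeta_{dj}. \tag{8}$$

Since $0\le w_{ij}\le\zeta_{dj}$ on $\mathcal N_d$, it suffices that the positive coefficients $\beta_i-d_{ij}$ on the left add up to at most $\theta+r_d$.

- If $d\in\mathcal D_l$, the coefficients with $i\in\mathcal S_{l,d}$ are nonnegative by Eq. (3), and they add up to exactly $\theta+r_d$. Every other $i\in\mathcal N_d$ lies in a different cluster that shares dataset $d$ with $\mathcal S_l$, so its coefficient is nonpositive by Eq. (5).
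- If $d\notin\mathcal D_l$, every $i\in\mathcal N_d$ lies outside $\mathcal S_l$. By Eq. (5) or Eq. (6), whichever applies, each of the $N_d$ coefficients is at most $\theta/N_d$.

This proves Eq. (8). Summing it over $d$ and using $0\le\zeta_{dj}\le\xi_j$, we get

$$\sum_i(\beta_i-d_{ij})w_{ij}\ \le\ \theta\sum_d\zeta_{dj}+\xi_j\sum_d r_d\ \le\ \theta\sum_d\zeta_{dj}+\lambda\xi_j.$$

Hence $F(W)\ge F(W^*)$ by Eq. (7). □
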